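# A faster approximation scheme for the probability maximizing shortest path problem when the deadline can be met in expectation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability maximizing shortest path problem. A directed graph with $n$ nodes and $m$ arcs has independent normal arc lengths, and the goal is to find the $s$-$t$ path most likely to meet a deadline. We assume that the means and standard deviations are nonnegative rationals and that some path meets the deadline in expectation. For this case, Lee, Joung and Lee gave a fully polynomial time approximation scheme (FPTAS) using $O(Dm^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ arithmetic operations, where $D=m+n\log n$. We give a deterministic FPTAS using $O((nD+m\sqrt{D/\epsilon})\log m)$ arithmetic operations. Up to logarithmic factors, this replaces $m^{2.5}/\sqrt\epsilon$ by $mn+m^{1.5}/\sqrt\epsilon$. The main tool is a node potential under which each arc needs individual attention at only $O(\log m)$ scales. For general 0-1 feasible sets, under the same assumptions, we reduce the number of calls to a deterministic solver from $O(m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ to $O(m/\sqrt\epsilon)$. For $2^{-m/8}\le\epsilon\le1/169$, this is optimal up to a constant factor among algorithms that access the feasible set only through the solver.

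*Keywords:* Combinatorial optimization, Shortest path, Probability maximization, Fully polynomial time approximation scheme, Oracle complexity

## 1. Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m\ge2$ arcs, and let $s$ and $t$ be distinct nodes. We allow parallel arcs and assume that every node is reachable from $s$, so $n\le m+1$. If the arc lengths are known and nonnegative, Dijkstra's algorithm finds shortest paths from one node to all others in $O(D)$ time (Fredman & Tarjan, 1987), where

$$D=m+n\lceil\log_2 n\rceil .$$

If the lengths are random and there is a deadline, a natural objective is the probability of meeting it. This objective is not additive along a path.

In the probability maximizing shortest path problem (PSP), the arc lengths $l_a\sim\mathcal N(\mu_a,\sigma_a^2)$ are independent and a deadline $b$ is given. We use the problem names of Lee et al. (2022). As in their approximation scheme, the input consists of nonnegative rationals $b$, $\mu_a$ and $\sigma_a$. Identify each simple $s$-$t$ path with its characteristic vector, and let $X\subseteq\{0,1\}^A$ be the set of these vectors. Then PSP is

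$$\rho^*=\max_{x\in X}\rho(x),\qquad \rho(x)=Pr\Big(\sum_{a\in A}l_ax_a\le b\Big).$$

Define the mean, slack, variance and standard deviation of $x$ by

$$\mu(x)=\sum_{a\in A}\mu_ax_a,\qquad g(x)=b-\mu(x),\qquad v(x)=\sum_{a\in A}\sigma_a^2x_a,\qquad \sigma(x)=\sqrt{v(x)}.$$

Let $z(x)=g(x)/\sigma(x)$. If $\sigma(x)=0$, we put $z(x)=+\infty$ for $g(x)\ge0$ and $z(x)=-\infty$ otherwise. Then $\rho(x)=\Phi(z(x))$, where $\Phi$ is the standard normal distribution function. Hence PSP has the same optimal solutions as the $Z$-value problem $z^*=\max_{x\in X}z(x)$. There are two cases.

- PSP-1: some path has mean at most $b$, or equivalently $\rho^*\ge1/2$.
- PSP-2: no such path exists.

This paper concerns PSP-1. The definitions also make sense for an arbitrary set $A$ of $m$ items and an arbitrary $X\subseteq\{0,1\}^A$. We write PCO-1 for this general problem with $\rho^*\ge1/2$, and CO for the deterministic problem of minimizing a nonnegative linear cost over $X$.

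Xiao et al. (2011) showed that PSP-2 is strongly $\mathcal{NP}$-hard. For PSP-1, Nikolova et al. (2006) obtained an exact $n^{O(\log n)}$ algorithm through parametric shortest paths.

Several approximation schemes are known. The scheme of Nikolova (2009, 2010) applies to PCO-1. It makes $O(\gamma/\epsilon^2)$ calls to CO, where $\gamma$ is a product of two logarithms of data-dependent ratios. Xiao et al. (2011) gave an FPTAS for PSP-1 that is strongly polynomial, meaning that its operation count does not depend on the magnitudes of the data. To our knowledge, the fastest strongly polynomial scheme so far is that of Lee et al. (2022, Theorems 2 and 3). It bisects on the probability and approximates an ellipsoid by a polyhedron, and it makes $O(m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ calls to CO. Those authors suggest reducing this running time as a topic for further work.

Table 1 compares these bounds with ours. As in the earlier work, running times count arithmetic operations and comparisons on rationals. We write

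$$\kappa=\min\{m,\ \log_2(2mR)\},$$

where $R$ is the ratio of the largest to the smallest positive $\sigma_a$, with $R=1$ if all $\sigma_a$ vanish.

Table 1: Approximation schemes for PSP-1 and PCO-1

| Reference | Time for PSP-1 | Calls to CO for PCO-1 |
|---|---|---|
| Nikolova (2009, 2010) | $O(\gamma D/\epsilon^2)$ | $O(\gamma/\epsilon^2)$ |
| Xiao et al. (2011) | $O(m^2n\log n/\epsilon)$ | – |
| Lee et al. (2022) | $O(Dm^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ | $O(m^{1.5}\sqrt{1/\epsilon}\log(1/\epsilon))$ |
| Theorem 1 | $O((nD+m\sqrt{D/\epsilon})\log m)$ | – |
| Theorem 2, Corollary 1 | $O(\kappa D/\sqrt\epsilon)$ | $O(\kappa/\sqrt\epsilon)$ |
| Proposition 1† | – | $\Omega(m/\sqrt\epsilon)$ |

(†): A worst-case lower bound for algorithms with only oracle access to $X$, for $2^{-m/8}\le\epsilon\le1/169$.

Our contributions are the following.

- We give a strongly polynomial FPTAS for PSP-1 with running time $O((nD+m\sqrt{D/\epsilon})\log m)$ (Theorem 1). Ignoring logarithms, the gain over Lee et al. (2022) is always a factor of at least $\sqrt m$. It is a factor of $m$ when $m\ge\epsilon n^2$. The factor $\log(1/\epsilon)$ also disappears.

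- We give an FPTAS for PCO-1 that makes $O(\kappa/\sqrt\epsilon)$ calls to CO, and hence at most $O(m/\sqrt\epsilon)$ calls (Theorem 2). When $R$ is polynomially bounded, it approximates PSP-1 in $O(D\log m/\sqrt\epsilon)$ time (Corollary 1). Both of our schemes approximate $z^*$ as well as $\rho^*$, and neither evaluates $\Phi$ or $\Phi^{-1}$.

- For $2^{-m/8}\le\epsilon\le1/169$, we prove that $\Omega(m/\sqrt\epsilon)$ calls are necessary for PCO-1 if $X$ is available only through a linear optimization oracle (Proposition 1). The bound is unconditional and allows randomization. We also reduce a reachability problem to approximating PSP-1, which suggests why a term of order $mn$ occurs in Theorem 1 (Proposition 2).

Several ingredients come from earlier work. Minimizing weighted sums of mean and variance is a classical approach (Ishii et al., 1981; Nikolova et al., 2006). The rate $1/\sqrt\epsilon$ for approximating a curve by tangents is also known; see Rote (1992) and, for the square root, Magnanti & Stratila (2012, Section 2.1). These ideas readily give bounds that depend on the range of the data, and the main work here is to remove that dependence cheaply.

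Our replacement of negligible arcs by shortcuts is modelled on the compact networks used for maximum flow by Orlin (2013); see also Dadush et al. (2025). Bringmann et al. (2019) relate approximation without scaling to bottleneck computations, and Orlin & Végh (2020) use potentials to balance arc costs in a different sense. Daskalakis et al. (2016) prove lower bounds for oracles restricted to weighted sums of two objectives, whereas Proposition 1 permits arbitrary cost vectors.

Section 2 contains the lower bound and the reduction. Section 3 develops the two approximation schemes, and Section 4 lists some remaining questions. Two technical proofs are in the Appendix.

## 2. Computational Complexity

We first consider algorithms for PCO-1 that know $b$, $\boldsymbol\mu$ and $\boldsymbol\sigma$ but access $X$ only through an oracle. Given $c\in\mathbb Q^m$, of any signs, the oracle returns some minimizer of $c^\top x$ over $X$. The algorithm must work however the oracle breaks ties.

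**Proposition 1.** *Let $2^{-m/8}\le\epsilon\le1/169$. Suppose that a randomized oracle algorithm returns, for every instance of PCO-1 with $m$ items, a solution $\hat x\in X$ with $\rho(\hat x)\ge(1-\epsilon)\rho^*$ with probability at least $2/3$. Then it makes $\Omega(m/\sqrt\epsilon)$ oracle calls in the worst case.*

*Proof.* Put

$$p=\lfloor1/(13\sqrt\epsilon)\rfloor,\qquad L=\lfloor m/8\rfloor,\qquad J=L-\lceil\log_2p\rceil .$$

The assumptions give $m\ge60$, $p\ge\max\{1,1/(26\sqrt\epsilon)\}$ and $\log_2p\le m/16-3$. Hence $J\ge m/16$. The set

$$\mathcal Q=\{2^j(p+i): 0\le i<p,\ 0\le j<J\}$$

consists of $pJ$ distinct positive integers smaller than $2^L$. The successor of $2^j(p+i)$ in $\mathcal Q$, if there is one, is $2^j(p+i+1)$. Thus

$$q'-q\ge q'/(2p)\qquad\text{for all } q<q' \text{ in }\mathcal Q. \tag{1}$$

We form a block of $4L$ items. For each $k=0,\dots,L-1$, it contains one item with $(\mu_a,\sigma_a)=(2^k,0)$ and three items with $(\mu_a,\sigma_a)=(0,2^k)$. For $q\in\mathcal Q$, write $2^L-q$ in base 2 and $q^2$ in base 4. This gives a 0-1 vector $e(q)$ on the block with mean $2^L-q$ and variance $q^2$.

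The instance consists of two such blocks and $m-8L$ unused items, with $b=2^{L+1}$. Let $x(q,q')$ equal $e(q)$ on the first block, $e(q')$ on the second, and zero elsewhere. Its slack is $q+q'>0$ and its variance is $q^2+q'^2$, so

$$z(x(q,q'))^2=2-\frac{(q-q')^2}{q^2+q'^2}.$$

Hence $z(x(q,q))=\sqrt2$. For $q\ne q'$, inequality (1) gives $z(x(q,q'))^2\le2-1/(8p^2)$, and therefore $z(x(q,q'))\le\sqrt2-1/(23p^2)$. The standard normal density exceeds $1/7$ on $[0,\sqrt2]$. It follows that

$$\Phi(\sqrt2)-\rho(x(q,q'))>\frac1{161p^2}>\epsilon\qquad(q\ne q'). \tag{2}$$

Let $X_0=\{x(q,q'):q\ne q'\}$ and $X_q=X_0\cup\{x(q,q)\}$. All these sets define instances of PCO-1. By (2), the only acceptable output for $X_q$ is $x(q,q)$.

Say that $c$ *exposes* $q$ if $c^\top x(q,q)<\min_{x\in X_0}c^\top x$. No vector exposes two distinct values $q$ and $q'$, because

$$x(q,q)+x(q',q')=x(q,q')+x(q',q).$$

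This midpoint argument is the one behind the hiding sets of Kaibel & Weltge (2015).

Let the oracle for $X_0$ return the lexicographically first minimizer. Let the oracle for $X_q$ give the same answer unless the query exposes $q$, in which case it returns $x(q,q)$.

Suppose that the algorithm never makes more than $T$ calls. Fix its random choices and run it on $X_0$. Its queries expose at most $T$ values. For every other $q$, the run on $X_q$ is identical to the run on $X_0$, and the common output is acceptable for at most one $q$. So the algorithm succeeds on at most $T+1$ of the sets $X_q$. Averaging over the random choices gives $T+1\ge\frac23pJ$. Since $pJ\ge3$, we obtain $T\ge pJ/3=\Omega(m/\sqrt\epsilon)$. □

Proposition 1 does not apply to explicitly given graphs. For those we have the following reduction.

**Proposition 2.** *Given a directed graph with $n$ nodes and $m$ arcs, and node pairs $(u_i,w_i)$ for $i=1,\dots,k$, one can construct in $O(n+m+k)$ arithmetic operations an instance of PSP-1 with at most $n+2$ nodes and $m+2k+1$ arcs that has the following property. Any path $\hat P$ with $\rho(\hat P)\ge0.97\rho^*$ reveals whether $w_i$ is reachable from $u_i$ for some $i$.*

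*Proof.* Give the original arcs mean and variance zero. Add nodes $s$ and $t$. For each $i$, add arcs $(s,u_i)$ and $(w_i,t)$, both with mean $4^k-4^i$ and standard deviation $4^i$. Let $b=2\cdot4^k$, add an arc $(s,t)$ with mean $b$ and standard deviation 1, and discard the nodes not reachable from $s$.

The direct arc has $z$-value 0. A path that uses the $i$th entering arc and the $j$th leaving arc has $z$-value $(4^i+4^j)/\sqrt{16^i+16^j}$. This equals $\sqrt2$ if $i=j$ and is at most $5/\sqrt{17}$ otherwise. Since $\Phi(5/\sqrt{17})<0.89<0.97\,\Phi(\sqrt2)$, the path $\hat P$ has $i=j$ whenever such a path exists. □

The direct method for this reachability question uses up to $n$ graph searches, which is comparable to the term $nD$ in Theorem 1. The reduction uses $O(k)$-bit numbers, and we do not claim that it proves a time lower bound.

## 3. FPTAS for PSP-1

Fix a rational $\epsilon\in(0,1)$. We begin with some facts that hold for every instance of PCO-1.

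**Definition 1.** *An instance is regular if $0<z^*<\infty$.*

Two calls to CO dispose of the other instances. First give cost $\mu_a$ to the items with $\sigma_a=0$ and cost $b+1$ to the rest. If the optimal cost is at most $b$, the solution has probability 1. Otherwise, minimize $\mu(x)$. If the minimum equals $b$, the minimizer is optimal and $z^*=0$. In the remaining case the instance is regular.

We assume regularity from now on. In particular, $g(x)\ge0$ implies $v(x)>0$ for all $x\in X$.

**Definition 2.** *An $\epsilon$-solution is a vector $\hat x\in X$ with $z(\hat x)\ge(1-\epsilon)z^*$.*

Since $\Phi$ is increasing and is concave on $[0,\infty)$, every $\epsilon$-solution satisfies

$$\rho(\hat x)\ge(1-\epsilon)\Phi(z^*)+\epsilon\Phi(0)\ge(1-\epsilon)\rho^*. \tag{3}$$

For $\lambda>0$, define

$$c_\lambda(x)=\mu(x)+\lambda v(x),\qquad h_\lambda(x)=4\lambda\,(b-c_\lambda(x)).$$

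One call to CO, with costs $\mu_a+\lambda\sigma_a^2$, maximizes $h_\lambda$ over $X$. Fix an optimal solution $x^*$ and put

$$\lambda^*=\frac{g(x^*)}{2v(x^*)}=\frac{z^*}{2\sigma(x^*)}.$$

Let $N=\lceil1/\sqrt\epsilon\,\rceil$. For $\Lambda>0$, define the grid $\Gamma(\Lambda)=\{\Lambda(1+i/N):i=0,\dots,N\}$.

**Proposition 3.** *The following hold for a regular instance.*

*(a) If $x\in X$ and $h_\lambda(x)>0$, then $z(x)\ge\sqrt{h_\lambda(x)}$.*

*(b) If $\lambda^*\in[\Lambda,2\Lambda]$, then some $\lambda\in\Gamma(\Lambda)$ satisfies $h_\lambda(x^*)\ge(1-\epsilon/4)(z^*)^2$.*

*Proof.* Whenever $v(x)>0$, expanding the square gives

$$h_\lambda(x)=z(x)^2-\frac{(g(x)-2\lambda v(x))^2}{v(x)}. \tag{4}$$

If $h_\lambda(x)>0$, then $g(x)>0$. So $v(x)>0$ and $z(x)>0$, and (4) proves (a).

For $x=x^*$, identity (4) reads $h_\lambda(x^*)=(z^*)^2\big(1-(1-\lambda/\lambda^*)^2\big)$. The grid point nearest to $\lambda^*$ satisfies $|1-\lambda/\lambda^*|\le1/(2N)\le\sqrt\epsilon/2$, which proves (b). □

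It therefore suffices to search an interval $[\Lambda,2\Lambda]$ that contains $\lambda^*$. However, the standard deviations may differ greatly in magnitude, so the number of candidate intervals may be of order $m$. Searching each of them on the whole graph would cost $mD/\sqrt\epsilon$. We will instead search compressed graphs, with each original arc kept explicitly for only $O(\log m)$ intervals.

In Sections 3.1 and 3.2, the instance is a regular instance of PSP-1, and $P^*$ denotes the optimal path $x^*$.

### *3.1. A potential that reveals the scale of each arc*

The size of $\mu_a$ says little about the role of arc $a$, since large means may add up to almost exactly $b$. We therefore pass to reduced means. For $\pi\in\mathbb Q^V$ with $\pi(s)=0$ and $\pi(t)=b$, let

$$r_a=\mu_a+\pi(u)-\pi(w)\qquad\text{for }a=(u,w).$$

Every $s$-$t$ path $P$ satisfies

$$\sum_{a\in P}r_a=-g(P). \tag{5}$$

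We want a single potential that prevents large cancellations in (5) for all paths of nonnegative slack, whatever their standard deviations.

Extend $\mu$, $g$, $v$, $\sigma$ and $c_\lambda$ to walks by counting arcs with multiplicity. Call an $s$-$t$ walk $W$ *admissible* if $g(W)\ge0$. Removing cycles from a walk does not decrease its slack or increase its variance. Hence every admissible walk has positive variance, and

$$g(W)\le z^*\sigma(W)\qquad\text{for every }s\text{-}t\text{ walk }W. \tag{6}$$

Two shortest path computations identify the nodes that lie on no admissible walk. We delete these nodes, which destroys no admissible walk. We keep the original values of $n$, $m$ and $D$.

**Proposition 4.** *In $O(nD\log m)$ time one can compute a potential $\pi$ with $\pi(s)=0$ and $\pi(t)=b$, and a rational $\zeta>0$, such that*

*(a) $\zeta/n\le z^*\le n\zeta$;*

*(b) $|r_a|\le n\zeta\,\sigma(P)$ for every admissible simple path $P$ and every $a\in P$.*

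*Proof.* Let $G_\tau$ be the subgraph formed by the arcs with $\sigma_a\le\tau$. Let $d_\tau$ denote distance in $G_\tau$ with respect to $\boldsymbol\mu$. For each node $u$, define

$$\theta(u)=\min\{\tau\in\{\sigma_a:a\in A\}: d_\tau(s,u)+d_\tau(u,t)\le b\}.$$

Thus $\theta(u)$ is the least value of $\max_{a\in W}\sigma_a$ over the admissible walks $W$ through $u$. It exists and is positive. The condition in the definition is monotone in $\tau$, so binary search over the sorted values $\sigma_a$ finds $\theta(u)$ with $O(\log m)$ shortest path computations. Doing this for all nodes takes $O(nD\log m)$ time.

Put $\alpha(u)=d_{\theta(u)}(s,u)$ and $\beta(u)=d_{\theta(u)}(u,t)$. Define $\pi(u)=\alpha(u)$ for $u\ne t$, and $\pi(t)=b$. Then $\pi(s)=0$. Since $\alpha(u)+\beta(u)\le b$ and $\beta(t)=0$, we have

$$\alpha(u)\le\pi(u)\le b-\beta(u)\qquad\text{for all }u\in V. \tag{7}$$

For an arc $a=(u,w)$, let $\theta_a=\max\{\theta(u),\sigma_a,\theta(w)\}$, and set

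$$\zeta=\max_{a\in A}\frac{-r_a}{\theta_a}.$$

Since $g(P^*)>0$, equation (5) shows that some $r_a$ is negative. Hence $\zeta>0$.

We first bound $\zeta$ from above. For $a=(u,w)$, let $W_a$ be the walk that follows a simple path attaining $\alpha(u)$, then $a$, and then a simple path attaining $\beta(w)$. It has at most $2n-1\le n^2$ arcs, each with standard deviation at most $\theta_a$. By (7) and (6),

$$-r_a\le b-\beta(w)-\mu_a-\alpha(u)=g(W_a)\le z^*\sigma(W_a)\le nz^*\theta_a .$$

Therefore $\zeta\le nz^*$.

Now let $P$ be an admissible simple path. Every node $u$ of $P$ satisfies $\theta(u)\le\max_{a\in P}\sigma_a\le\sigma(P)$. Hence $\theta_a\le\sigma(P)$ for all $a\in P$, and

$$r_a\ge-\zeta\sigma(P)\qquad\text{for all }a\in P. \tag{8}$$

Summing (8) over $P^*$ and using (5) gives $g(P^*)\le n\zeta\sigma(P^*)$, which completes (a). For $a\in P$, relations (5) and (8) also give

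$$r_a=-g(P)-\sum_{a'\in P\setminus\{a\}}r_{a'}\le n\zeta\sigma(P).$$

Together with (8), this proves (b). □

We now multiply every $\sigma_a$ by $\zeta$. This divides all $z$-values by $\zeta$, so the optimal solutions and the $\epsilon$-solutions do not change. Until the end of the proof of Theorem 1, all notation refers to the rescaled instance. Proposition 4 becomes

$$1/n\le z^*\le n,\qquad |r_a|\le n\sigma(P^*)\quad\text{for all }a\in P^*. \tag{9}$$

### *3.2. Compressed graphs*

Define the *magnitude* of an arc as $\omega_a=\max\{|r_a|,\sigma_a\}$, and let $\eta=m^{-16}$.

**Definition 3.** *For $\Lambda>0$, an arc $a$ is small if $\Lambda\omega_a\le\eta$, medium if $\eta<\Lambda\omega_a\le n^2$, and large otherwise. The number of medium arcs is denoted by $k_\Lambda$. The set $U_\Lambda$ consists of $s$, $t$ and the ends of the medium arcs.*

**Proposition 5.** *In $O(m\log m)$ time one can compute a set $\mathcal L$ of positive rationals, together with the medium arcs for each of its members, such that*

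*(a) $k_\Lambda\ge1$ for all $\Lambda\in\mathcal L$, and $\sum_{\Lambda\in\mathcal L}k_\Lambda=O(m\log m)$;*

*(b) for some $\Lambda\in\mathcal L$, we have $\lambda^*\in[\Lambda,2\Lambda]$ and $P^*$ has no large arc.*

*Proof.* For each arc with $\omega_a>0$, let

$$I_a=\Big[\frac1{2n^2\omega_a},\ \frac{n^2}{2\omega_a}\Big],$$

and let $I$ be the union of these intervals. Let $\Lambda_1=\min I$. As long as possible, let $\Lambda_{j+1}$ be the least point of $I$ that is at least $2\Lambda_j$. These points form $\mathcal L$. By construction, the intervals $[\Lambda,2\Lambda]$ with $\Lambda\in\mathcal L$ cover $I$.

Each $\Lambda\in\mathcal L$ belongs to some $I_a$. Since $\eta<1/(2n^2)$, that arc is medium for $\Lambda$. Consecutive members of $\mathcal L$ differ by a factor of at least 2, so a fixed arc is medium for at most $1+\log_2(n^2/\eta)=O(\log m)$ members. This proves (a).

After the arcs are sorted by magnitude, one sweep constructs $\mathcal L$. The medium arcs for each member form a consecutive range of the sorted list, and this range moves monotonically with $\Lambda$. The time bound now follows from (a).

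For (b), let $a$ be an arc of largest magnitude on $P^*$. Some arc of $P^*$ has standard deviation at least $\sigma(P^*)/n$. With (9), this gives $\sigma(P^*)/n\le\omega_a\le n\sigma(P^*)$. Using (9) again,

$$\lambda^*\omega_a=\frac{z^*\omega_a}{2\sigma(P^*)}\in\Big[\frac1{2n^2},\frac{n^2}2\Big].$$

Thus $\lambda^*\in I_a$, and so $\lambda^*\in[\Lambda,2\Lambda]$ for some $\Lambda\in\mathcal L$. Every arc $a'\in P^*$ satisfies $\Lambda\omega_{a'}\le\lambda^*\omega_a\le n^2$ and is therefore not large. □

For each interval we can thus discard the large arcs. We next replace the small arcs by shortcuts. Call a path *small* if all its arcs are small. Let $f_{uw}(\Lambda,\lambda)$ be the least $c_\lambda$-length of a small $u$-$w$ path, or $+\infty$ if there is none. Put

$$\delta_\Lambda=\frac{\epsilon}{16n^3\Lambda}.$$

**Proposition 6.** *For any $\mathcal L'\subseteq\mathcal L$, one can compute values $\tilde f_{uw}(\Lambda,\lambda)$ with*

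$$f_{uw}(\Lambda,\lambda)\le\tilde f_{uw}(\Lambda,\lambda)\le f_{uw}(\Lambda,\lambda)+\delta_\Lambda \tag{10}$$

*for all $\Lambda\in\mathcal L'$, all $\lambda\in\Gamma(\Lambda)$ and all distinct $u,w\in U_\Lambda$, in total time $O(nD+N+N\sum_{\Lambda\in\mathcal L'}k_\Lambda^2)$.*

The proof is in the Appendix. Its main point is that all small paths with the same ends have almost the same length, because the potential cancels when two of them are compared. Unless $\epsilon$ is very small, one precomputed path for each pair of nodes serves for every $\Lambda$ and $\lambda$.

The *compressed graph* $H(\Lambda,\lambda)$ has node set $U_\Lambda$ and two kinds of arcs:

- every medium arc $a$, with length $\mu_a+\lambda\sigma_a^2$;
- a shortcut $(u,w)$ of length $\tilde f_{uw}(\Lambda,\lambda)$, for all distinct $u,w\in U_\Lambda$ for which this value is finite.

It has $O(k_\Lambda)$ nodes, $O(k_\Lambda^2)$ arcs and nonnegative lengths. Dijkstra's algorithm therefore finds its $s$-$t$ distance in $O(k_\Lambda^2)$ time.

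### *3.3. FPTAS for PSP-1 and for general feasible sets*

We can now prove the main result.

**Theorem 1.** *For every instance of PSP-1 with nonnegative rational $b$, $\boldsymbol\mu$ and $\boldsymbol\sigma$, and every rational $\epsilon\in(0,1)$, a simple $s$-$t$ path $\hat P$ with*

$$z(\hat P)\ge(1-\epsilon)z^*\qquad\text{and}\qquad\rho(\hat P)\ge(1-\epsilon)\rho^*$$

*can be found deterministically with*

$$O\Big(\big(nD+m\sqrt{D/\epsilon}\,\big)\log m\Big)$$

*arithmetic operations, where $D=m+n\lceil\log_2 n\rceil$. All numbers computed have encoding length polynomial in that of the instance and $\epsilon$.*

*Proof.* An instance that is not regular is solved exactly, as described after Definition 1. For a regular instance we proceed as follows.

1. Compute $\pi$ and $\zeta$ by Proposition 4, and rescale the standard deviations.
2. Compute $\mathcal L$ by Proposition 5. Apply Proposition 6 to $\mathcal L'=\{\Lambda\in\mathcal L:k_\Lambda^2\le D\}$.
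3. For every $\Lambda\in\mathcal L$ and $\lambda\in\Gamma(\Lambda)$, compute a value $\tilde d(\Lambda,\lambda)$. If $\Lambda\in\mathcal L'$, it is the $s$-$t$ distance in $H(\Lambda,\lambda)$, possibly $+\infty$. Otherwise it is the $s$-$t$ distance in $G$ under $c_\lambda$.
4. Choose a pair $(\hat\Lambda,\hat\lambda)$ that maximizes $4\lambda(b-\tilde d(\Lambda,\lambda))$. Return a simple shortest $s$-$t$ path $\hat P$ in $G$ under $c_{\hat\lambda}$.

By (10), every shortcut is at least as long as some path in $G$ with the same ends. Hence $\tilde d(\Lambda,\lambda)$ is never less than the $s$-$t$ distance in $G$ under $c_\lambda$. In particular,

$$h_{\hat\lambda}(\hat P)\ge4\hat\lambda\big(b-\tilde d(\hat\Lambda,\hat\lambda)\big). \tag{11}$$

Take $\Lambda$ as in Proposition 5(b), and then $\lambda\in\Gamma(\Lambda)$ as in Proposition 3(b). We claim that

$$\tilde d(\Lambda,\lambda)\le c_\lambda(P^*)+n\delta_\Lambda. \tag{12}$$

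This is immediate if $\Lambda\notin\mathcal L'$. Otherwise, since $P^*$ has no large arc, it splits into medium arcs and fewer than $n$ maximal small subpaths. The ends of each such subpath are distinct nodes of $U_\Lambda$. Replacing the subpaths by shortcuts gives an $s$-$t$ path in $H(\Lambda,\lambda)$. By (10), each replacement adds at most $\delta_\Lambda$ to the length, which proves (12).

Now combine (11), the choice in Step 4, and (12). Since $\lambda\le2\Lambda$ and $z^*\ge1/n$,

$$h_{\hat\lambda}(\hat P)\ \ge\ h_\lambda(P^*)-8\Lambda n\delta_\Lambda\ \ge\ \Big(1-\frac\epsilon4\Big)(z^*)^2-\frac{\epsilon}{2n^2}\ \ge\ (1-\epsilon)(z^*)^2 .$$

By Proposition 3(a), $z(\hat P)\ge\sqrt{1-\epsilon}\,z^*\ge(1-\epsilon)z^*$. Thus $\hat P$ is an $\epsilon$-solution of the rescaled instance, and hence of the original one. Applying (3) to the original instance gives the bound on $\rho(\hat P)$.

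Step 1 takes $O(nD\log m)$ time. Apart from $O(nD+m\log m)$ operations, Steps 2–4 take time proportional to

$$N\sum_{\Lambda\in\mathcal L}\min\{k_\Lambda^2,D\}\ \le\ N\sqrt D\sum_{\Lambda\in\mathcal L}k_\Lambda\ =\ O\big(m\sqrt{D/\epsilon}\,\log m\big),$$

where the last step uses Proposition 5(a). This proves the time bound.

Finally, the potentials are sums of input numbers, so $\zeta$ and the magnitudes have polynomial encoding length. Each member of $\mathcal L$ has the form $2^i/(2n^2\omega_a)$ with $0\le i\le|\mathcal L|$. Each multiplier $\lambda$, including those used in the Appendix, is such a member times a rational of $O(\log(m/\epsilon))$ bits. Each distance is a sum of polynomially many arc lengths. Hence all numbers have polynomial encoding length. □

The compression uses the structure of paths. For a general feasible set we search every candidate interval with the solver for CO, so the number of intervals must be kept small. The next proposition provides this. Its elementary proof, given in the Appendix, is akin to the bounds on geometric sequences of subset sums used in fractional optimization (Radzik, 1992).

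**Proposition 7.** *In $O(m\log m)$ time one can compute a set $\mathcal S$ of at most $\kappa+1$ positive rationals such that every $x\in\{0,1\}^A$ with $\sigma(x)>0$ satisfies $S/3\le\sigma(x)\le S$ for some $S\in\mathcal S$.*

**Theorem 2.** *For every instance of PCO-1 with nonnegative rational $b$, $\boldsymbol\mu$ and $\boldsymbol\sigma$, and every rational $\epsilon\in(0,1)$, a solution $\hat x\in X$ with $z(\hat x)\ge(1-\epsilon)z^*$ and $\rho(\hat x)\ge(1-\epsilon)\rho^*$ can be found deterministically with $O(\kappa/\sqrt\epsilon)$ calls to an exact algorithm for CO and $O(m\kappa/\sqrt\epsilon)$ further arithmetic operations. In particular, $O(m/\sqrt\epsilon)$ calls suffice.*

*Proof.* We may assume that the instance is regular. Compute $\mathcal S$, and let $S^*\in\mathcal S$ satisfy $S^*/3\le\sigma(x^*)\le S^*$. The algorithm has three phases.

*Phase 1: a rough estimate of $z^*$.* For each $S\in\mathcal S$, solve CO with cost $\mu_a$ if $\sigma_a\le S$ and cost $b+1$ otherwise. Let $d_S$ be the optimal value, and put

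$$y=\max_{S\in\mathcal S}\frac{b-d_S}{S}.$$

All items of $x^*$ have $\sigma_a\le S^*$, so $y\ge g(x^*)/S^*\ge z^*/3>0$. For a maximizing $S$, we therefore have $d_S<b$, and the solution $x$ found for $S$ uses only items with $\sigma_a\le S$. Hence $yS=g(x)\le z^*\sigma(x)\le z^*mS$. The number $\xi=y/m$ thus satisfies $\xi\le z^*\le3m\xi$.

*Phase 2: an estimate within a constant factor.* Process the members $S$ of $\mathcal S$ in any order. For the current $S$, maximize $h_\lambda$ with $\lambda=\xi/S$. If the maximum is at least $4\xi^2$, double $\xi$ and repeat with the same $S$. Otherwise go to the next member.

By Proposition 3(a), doubling preserves $\xi\le z^*$. So there are at most $\log_2(3m)$ doublings and at most $|\mathcal S|+\log_2(3m)$ calls. If $S=S^*$ and $z^*\ge6\xi$, then

$$h_\lambda(x^*)=4\xi z^*\frac{\sigma(x^*)}{S^*}-4\xi^2\Big(\frac{\sigma(x^*)}{S^*}\Big)^2\ge\frac43\xi z^*-4\xi^2\ge4\xi^2 .$$

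The algorithm therefore leaves $S^*$ only when $z^*<6\xi$. Since $\xi$ never decreases, the phase ends with $\xi\le z^*<6\xi$.

*Phase 3: the grid search.* We now know that

$$\lambda^*=\frac{z^*}{2\sigma(x^*)}\in\Big[\frac{\xi}{2S^*},\frac{9\xi}{S^*}\Big].$$

For every $S\in\mathcal S$, every $i\in\{-1,0,1,2,3\}$ and every $\lambda\in\Gamma(2^i\xi/S)$, maximize $h_\lambda$. Return the solution that attains the largest value. By Proposition 3(b), this value is at least $(1-\epsilon/4)(z^*)^2$. Proposition 3(a) and (3) then give both guarantees.

Since $\kappa\ge\log_2(2m)$, the three phases make $O(\kappa N)$ calls in total. Each call needs $O(m)$ further operations, and this also covers the construction of $\mathcal S$. □

By Proposition 1, the worst-case number of oracle calls needed for PCO-1 is therefore $\Theta(m/\sqrt\epsilon)$ for $2^{-m/8}\le\epsilon\le1/169$. Using Dijkstra's algorithm as the solver gives a second bound for paths. It is preferable to Theorem 1 when the standard deviations have a moderate range.

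**Corollary 1.** *For PSP-1, the approximation guarantees of Theorem 1 can also be obtained with $O(\kappa D/\sqrt\epsilon)$ arithmetic operations. If $R\le m^{O(1)}$, this is $O((m+n\log n)\log m/\sqrt\epsilon)$, whatever the sizes of the means and the deadline.*

## 4. Concluding Remarks

For independent normal arc lengths and a deadline that some path meets in expectation, Theorem 1 lowers the strongly polynomial approximation time from about $m^{2.5}/\sqrt\epsilon$ to about $mn+m^{1.5}/\sqrt\epsilon$. For general feasible sets under the same assumptions, Theorem 2 and Proposition 1 determine the number of oracle calls up to a constant factor when $2^{-m/8}\le\epsilon\le1/169$.

We have not shown that Theorem 1 is optimal. One question is whether its second term can be reduced to about $m/\sqrt\epsilon$ for arbitrary data, as Corollary 1 achieves for polynomially bounded $R$. By Proposition 2, making the whole running time nearly linear would also solve the reachability problem stated there with a nearly linear number of arithmetic operations. Proposition 1 does not exclude a better dependence on $\epsilon$ for algorithms that use the graph directly. Our arguments rely on the additivity of variances and on $z^*\ge0$, so they do not cover correlated lengths or PSP-2.

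## Appendix

*Proof of Proposition 6.* For a given $\Lambda$, every small simple path $Q$ satisfies

$$\Big|\sum_{a\in Q}r_a\Big|\le\frac{n\eta}\Lambda,\qquad 0\le v(Q)\le\frac{n\eta^2}{\Lambda^2}. \tag{13}$$

Since lengths are nonnegative, a finite value $f_{uw}(\Lambda,\lambda)$ is attained by a simple path. We distinguish two cases.

*Case 1: $\epsilon\ge64n^4\eta$.* For every node $u$, compute a tree of paths $B_{uw}$ from $u$ that minimize the largest magnitude of an arc. This takes $O(D)$ time by Dijkstra's algorithm with addition replaced by maximum. Accumulate the mean, the variance and the largest magnitude along each tree, and store them in a table. The total time is $O(nD)$, and the table does not depend on $\Lambda$.

A small $u$-$w$ path exists if and only if $B_{uw}$ exists and is small. In that case set $\tilde f_{uw}(\Lambda,\lambda)=c_\lambda(B_{uw})$, and otherwise set it to $+\infty$. Each value takes $O(1)$ time, and the first inequality of (10) is clear.

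For the second inequality, let $Q$ be a small simple path attaining $f_{uw}(\Lambda,\lambda)$. The paths $B_{uw}$ and $Q$ have the same ends, so their means differ by the same amount as their sums of reduced means. By (13), $\lambda\le2\Lambda$ and $\eta\le1$,

$$c_\lambda(B_{uw})-c_\lambda(Q)\le\frac{2n\eta}\Lambda+2\Lambda\frac{n\eta^2}{\Lambda^2}\le\frac{4n\eta}\Lambda\le\delta_\Lambda .$$

*Case 2: $\epsilon<64n^4\eta$.* Here the grid is so fine that we can afford to treat each pair of nodes separately. We use interval bisection in the manner of the sandwich algorithm (Rote, 1992), and include the analysis.

Fix $\Lambda\in\mathcal L'$ and distinct $u,w\in U_\Lambda$. One shortest path computation on the small arcs gives a simple path attaining $f_{uw}(\Lambda,\lambda)$ for any chosen $\lambda$. If no small path exists, all values for this pair are $+\infty$. If $Q$ and $Q'$ are optimal at $\lambda<\lambda'$, respectively, adding their optimality inequalities gives

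$$v(Q)\ge v(Q'). \tag{14}$$

Start with the interval $[\Lambda,2\Lambda]$ and compute an optimal path at each end. Suppose that an interval $[\lambda_1,\lambda_2]$ has the paths $Q_1$ and $Q_2$ at its ends. If

$$(\lambda_2-\lambda_1)\big(v(Q_1)-v(Q_2)\big)>\delta_\Lambda, \tag{15}$$

compute an optimal path at the midpoint, split the interval there, and process both halves in the same way.

If (15) fails, set $\tilde f_{uw}(\Lambda,\lambda)=c_\lambda(Q_1)$ for the grid points $\lambda$ in the interval. A grid point shared by two such intervals may use either one. To verify (10), let $Q$ be optimal at $\lambda$, taking $Q=Q_2$ if $\lambda=\lambda_2$. The optimality of $Q_1$ at $\lambda_1$ and (14) give

$$0\le c_\lambda(Q_1)-c_\lambda(Q)\le(\lambda-\lambda_1)\big(v(Q_1)-v(Q)\big)\le(\lambda_2-\lambda_1)\big(v(Q_1)-v(Q_2)\big)\le\delta_\Lambda .$$

It remains to count the splits. At depth $i\ge0$ there are at most $2^i$ intervals, each of length $2^{-i}\Lambda$. By (15), the variance drops by more than $2^i\delta_\Lambda/\Lambda$ across each one that is split. By (13) and (14), these drops sum to at most $n\eta^2/\Lambda^2$. So at most $\min\{2^i,2^{-i}M\}$ intervals are split at depth $i$, where

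$$M=\frac{n\eta^2}{\Lambda\delta_\Lambda}=\frac{16n^4\eta^2}{\epsilon}.$$

In particular, the depth is $O(\log(m/\epsilon))$. Summing separately over $2^i\le\sqrt M$ and $2^i>\sqrt M$ shows that there are at most $4\sqrt M$ splits. The number of shortest path computations for this pair is thus at most

$$2+\frac{16n^2\eta}{\sqrt\epsilon}\le32n^2\sqrt{\eta/\epsilon}=\frac{32n^2}{m^8\sqrt\epsilon},$$

where we used $\epsilon<64n^4\eta$ and $\eta\le1$.

There are at most $|\mathcal L|n^2$ choices of $(\Lambda,u,w)$, and each computation takes $O(D)$ time. Since $|\mathcal L|=O(m^2)$, $n=O(m)$ and $D=O(m^2)$, all bisections together take

$$O\Big(\frac{|\mathcal L|\,n^4D}{m^8\sqrt\epsilon}\Big)=O(N)$$

time. Finally, for each $(\Lambda,u,w)$ we merge the ordered list of final intervals with the ordered grid $\Gamma(\Lambda)$. This produces all the values in $O(N+N\sum_{\Lambda\in\mathcal L'}k_\Lambda^2)$ further time. □

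*Proof of Proposition 7.* Sort the positive standard deviations as $\sigma_1\le\dots\le\sigma_{m'}$, where we may assume $m'\ge1$. We describe two valid sets.

Let $T_0=0$ and $T_j=\sigma_1^2+\dots+\sigma_j^2$. Let $S_j$ be the least number of the form $2^i\sigma_j$, with $i\ge0$ an integer, such that $S_j^2\ge T_j$. Then $S_j^2<4T_j$. Since $T_j\le m\sigma_j^2$, finding $S_j$ takes $O(\log m)$ doublings.

Given $x$ with $v(x)>0$, choose $j$ with $T_{j-1}<v(x)\le T_j$. Then $x$ contains an item of index at least $j$, so $v(x)\ge\sigma_j^2$. Hence $T_j=T_{j-1}+\sigma_j^2<2v(x)$, and

$$v(x)\le S_j^2<8v(x).$$

Thus $\{S_1,\dots,S_{m'}\}$ is valid and has at most $m$ members.

The second set consists of $\sigma_1,2\sigma_1,4\sigma_1,\dots$, up to the first term that is at least $m\sigma_{m'}$. It is valid because every positive $\sigma(x)$ lies in $[\sigma_1,m\sigma_{m'}]$, and it has at most $\log_2(2mR)+1$ members. Generate this set until it is complete or has more than $m$ terms. In the latter case, use the first set instead. □
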